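\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathcal F}
\newcommand{\tl}{\tilde\lambda}
\newcommand{\ind}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}

\title{Sharp positivity conditions for continuous-time\\ marginal structural models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a continuous-time marginal structural model, a randomized trial is imitated by weighting observational data with a likelihood ratio process. R{\o}ysland proved that this process is a square-integrable martingale if the intensities $\lambda$ of treatment and censoring and their marginal versions $\tl$ satisfy $|\tl-\lambda|\le\theta\sqrt\lambda$. We determine how far this hypothesis can be relaxed. The full conclusion persists if $(\tl-\lambda)^2\le\theta\lambda+\eps_n\tl^2$ after $n$ jumps, where the $\eps_n<1$ are summable. Conversely, every sufficient condition on $(\lambda,\tl,n)$ that relaxes R{\o}ysland's, and is imposed on both processes, implies one of this form. For the existence of the trial measure alone, $\theta\sqrt\lambda$ can be replaced by a non-decreasing bound $w(\lambda)$ if and only if $w$ passes an integral test, which for regular $w$ reads $\int^\infty w^{-2}=\infty$. For $w$ of order $\sqrt{\lambda\log\lambda}$ we find the exact number of moments that the treatment weights must have.
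\end{abstract}

\section{Introduction}

Suppose that a registry follows patients with some disease and records their treatments, their health measurements and the time of death or drop-out. Physicians look at the measurements before they treat, and patients may leave the study because of how they feel. A direct comparison of treated and untreated patients is therefore confounded. We would rather have data from a trial in which neither treatment nor censoring responds to the patient's health.

The marginal structural models of Robins, Hern\'an and Brumback \cite{RHB} imitate such a trial by giving each patient a weight. Two things can go wrong. The trial may produce histories that never occur in the registry, and then no weights represent it. Or the weights may exist but have infinite variance, and then weighted averages are dominated by a few patients. Assumptions that exclude these failures are called positivity conditions.

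R{\o}ysland \cite{R11} formulated the method in continuous time as a change of measure. The intensities $\lambda$ of treatment and censoring are replaced by marginal intensities $\tl$ that ignore the health measurements, and the weights form a likelihood ratio process $R$. His main result, Theorem~2 of \cite{R11}, says that if
\begin{equation}\label{old}
|\tl_t-\lambda_t|\le\theta\sqrt{\lambda_t}
\end{equation}
for both processes, then $R$ is a square-integrable martingale and defines a randomized trial measure. The attraction of \eqref{old} is that it only compares two short-term risks in the observational study.

Much is known about when a likelihood ratio is a true martingale. Kabanov, Liptser and Shiryaev \cite{KLS} gave a necessary and sufficient criterion, which has to be checked under the new measure. The criteria of L\'epingle and M\'emin \cite{LM}, on which \cite{R11} relies, and their refinements \cite{KS,LR} work with bounds or exponential moments for functionals of the whole path. Closest to our subject are Sokol and Hansen \cite{SH}, who adapted these criteria to counting processes. They obtain the martingale property when $\tl\le\alpha+\beta\lambda$, provided that $\lambda$ is bounded away from zero and $\int\lambda\dd t$ has suitable exponential moments. Their theorem does not address the variance. In later work on marginal structural models, the weights are assumed to be bounded \cite{RSR19}, or the reader is referred to \eqref{old} and the general criteria \cite{RRND}. The recent identification theory for deterministic regimes \cite{RSR26} also takes integrability of the weights as an additional assumption.

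We look for the best conditions of the same local kind as \eqref{old}, with no moment assumption beyond the one already made in \cite{R11}. Theorem~\ref{exist} characterizes the non-decreasing functions $w$ for which $|\tl-\lambda|\le w(\lambda)$ guarantees that the trial measure exists. Theorem~\ref{square} gives the whole conclusion of R{\o}ysland's theorem under a weaker hypothesis, and Theorem~\ref{converse} shows that this hypothesis cannot be weakened again. When treatment and censoring each occur at most once, the hypothesis becomes
\begin{equation}\label{cone}
a\lambda_t-\kappa\sqrt{\lambda_t}\le\tl_t\le b\lambda_t+\kappa\sqrt{\lambda_t},
\qquad \tfrac12<a\le1\le b,\quad\kappa\ge0,
\end{equation}
where \eqref{old} is the case $a=b=1$. Theorem~\ref{moments} treats the logarithmic scale between square integrability and existence. The converse statements require some care, because $\tl$ is a conditional expectation of $\lambda$ and cannot be chosen freely.

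Three devices in the proofs are borrowed. We compare a power of $R$ with a second exponential local martingale, in the tradition of \cite{LM}. We prove uniform integrability with a convex test function, as in \cite{KL}; ours is modelled on the function that Yamada and Watanabe \cite{YW} used near zero. Finally, we let an exponent vary with time, as Gross \cite{G} did for hypercontractivity.

\section{Observational and randomized trial measures}

We first recall the framework of \cite{R11} and the facts about counting processes that we need.

\subsection{The observational measure}

A patient is described on $[0,T]$ by a multivariate counting process $N=(N^A,N^C,N^D,N^L)$ whose components have no common jumps. They count treatments, censoring, the event of interest and updates of the health process. The first jump times of $N^A$ and $N^D$ are $T_A$ and $T_D$, and we call $T_D$ the time of death. Apart from a bounded initial value, the health process $L$ is an integral of a bounded predictable process with respect to $N^L$. The event process is $D_t=N^D_{t\wedge T_D}$.

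The filtration $\F_t$ is generated by $N$ and some initial information $\F_0$, and $\F=\F_T$. Under a reference measure $Q$, the components of $N$ are Poisson processes of rate one. An \emph{observational measure} is a probability measure $P\ll Q$ that agrees with $Q$ on $\F_0$ and has predictable intensities $\lambda^j$ for which the $M^j_t=N^j_t-\int_0^t\lambda^j_s\dd s$ are square-integrable martingales. With $E$ denoting expectation under $P$, the last requirement says that
\begin{equation}\label{mean}
E\int_0^T\lambda_t^j\dd t=EN_T^j<\infty\qquad\text{for all }j.
\end{equation}
It is also assumed in \cite{R11} that, before $T_D$, the intensities $\lambda^A,\lambda^D,\lambda^L$ do not depend on the history of $N^C$. We call such a set-up a \emph{model}. Our positive results do not use this local independence, but all our counterexamples satisfy it.

\subsection{The stabilized trial}

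Let $\F^{A,D}_t$ and $\F^{A,C,D}_t$ be the filtrations generated by the indicated components. The marginal intensities $\tl^A$ and $\tl^C$ are the predictable $P$-intensities of $N^A$ and $N^C$ in these two filtrations, so that
\[
\tl^A_t=E[\lambda^A_t\mid\F^{A,D}_{t-}],\qquad \tl^C_t=E[\lambda^C_t\mid\F^{A,C,D}_{t-}].
\]
The index $i$ will always range over $\{A,C\}$. Relations between intensities are understood $\mathrm dP\times\mathrm dt$-almost everywhere. They then hold almost surely at the jump times of $N$ as well. Note that $E\int_0^T\tl^i_t\dd t<\infty$, that $\lambda^i=0$ wherever $\tl^i=0$, and that $\lambda^i$ and $\tl^i$ are positive at the jump times of $N^i$.

\begin{definition}
A \emph{stabilized trial measure} is a probability measure $\tilde P\ll P$ that agrees with $P$ on $\F_0$ and under which $N$ has the $\F_t$-intensities $(\tl^A,\tl^C,\lambda^D,\lambda^L)$.
\end{definition}

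This is a randomized trial measure in the sense of \cite{R11}, and it is the one constructed there. The biological processes keep their dynamics, treatment is locally independent of health and censoring, and censoring is locally independent of health.

\subsection{Likelihood ratios}

For non-negative predictable processes $\nu=(\nu^A,\nu^C)$ with almost surely finite integrals, put
\begin{equation}\label{Z}
Z_t(\nu)=\prod_i\bigg\{\prod_{s\le t}\Big(\frac{\nu^i_s}{\lambda^i_s}\Big)^{\Delta N^i_s}\exp\int_0^t(\lambda^i_s-\nu^i_s)\dd s\bigg\},
\qquad R=Z(\tl),
\end{equation}
with $0/0=1$ in ratios of intensities. The process $R$ is strictly positive. (The formula displayed in Theorem~2 of \cite{R11} has the opposite sign in the exponent. The proof there defines $R$ by equation \eqref{sde} below, whose solution is \eqref{Z}.)

We use the following standard facts, none of which needs \eqref{mean}. See \cite{B}, Chapters II and VI, and \cite{J}, Theorem~5.1.
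\begin{enumerate}
\item[(F1)] If $\phi$ is predictable and $\int_0^T|\phi_t|\lambda^j_t\dd t$ is almost surely finite, then $\int\phi\dd M^j$ is a local martingale. If that integral has finite expectation, then $\int\phi\dd M^j$ is a martingale.
\item[(F2)] If $\nu^i=0$ wherever $\lambda^i=0$, then $Z=Z(\nu)$ solves
\begin{equation}\label{sde}
Z_t=1+\sum_i\int_0^tZ_{s-}\Big(\frac{\nu^i_s}{\lambda^i_s}-1\Big)\dd M^i_s .
\end{equation}
It is a non-negative local martingale, hence a supermartingale. If $EZ_T=1$, then $N$ has the intensities $(\nu^A,\nu^C,\lambda^D,\lambda^L)$ under $Z_T\dd P$.
\item[(F3)] If $P'\ll Q$ agrees with $Q$ on $\F_0$ and has intensities $\mu^j$, then, $P'$-almost surely,
\[
\frac{\mathrm dP'}{\mathrm dQ}=\prod_j\bigg\{\prod_{s\le T}(\mu^j_s)^{\Delta N^j_s}\exp\int_0^T(1-\mu^j_s)\dd s\bigg\}.
\]
\end{enumerate}
Our localizing sequences satisfy $\sigma_n\le T$, and almost surely $\sigma_n=T$ for large $n$. In (F2), $Z$ is thus a martingale as soon as the $Z_{\sigma_n}$ are uniformly integrable along one localizing sequence.

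\begin{lemma}\label{basic}
Assume that $\tl^i=0$ wherever $\lambda^i=0$. A stabilized trial measure exists if and only if $R$ is a martingale, and then $\mathrm d\tilde P=R_T\dd P$. If moreover $ER_T^2<\infty$, then $L$ and $D$ minus their $P$-compensators are $\tilde P$-martingales.
\end{lemma}

\begin{proof}
If $R$ is a martingale, apply (F2). Conversely, if $\tilde P$ exists, then (F3) for $P$ and $\tilde P$ gives $\mathrm d\tilde P/\mathrm dP=R_T$ $\tilde P$-almost surely. Hence $\mathrm d\tilde P/\mathrm dP\le R_T$ $P$-almost surely, and $ER_T\le1$ forces equality.

Let $Y$ be one of the compensated processes in the last claim. It is a local $\tilde P$-martingale and a square-integrable $P$-martingale. By the inequalities of Cauchy--Schwarz and Doob, $E[R_T\sup_t|Y_t|]<\infty$, so $Y$ is a $\tilde P$-martingale.
\end{proof}

\section{Models with a hidden health state}\label{rounds}

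In our counterexamples, $\Omega$ is the path space of $N$, $\F_0$ is trivial and $L=N^L$ is univariate. We define $P$ by prescribing intensities. If the number of jumps is almost surely finite, then $P\ll Q$, because the jump times have a Lebesgue density given their number and types. It will therefore be enough to verify \eqref{mean}.

Two of the examples are assembled from the following building block.

\begin{definition}
Let $0<x<y$ and $\delta>0$. A \emph{round} with parameters $(x,y,\delta)$ occupies three consecutive deterministic time intervals. The middle one has length $\delta$, and the others may be arbitrarily short.
\begin{enumerate}
\item In the first interval, $N^L$ has a constant intensity with integral $\log2$. The indicator $H$ that it jumps is a fair coin, independent of the past.
\item In the second, $\lambda^A=x$ if $H=0$ and $\lambda^A=y$ if $H=1$. Let $U$ be the number of jumps of $N^A$ in this interval.
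\item The patient then \emph{passes} or \emph{fails}, according to a rule that depends on the history so far. A patient who fails dies at a uniformly distributed time in the third interval.
\end{enumerate}
All other intensities are zero, and every intensity is zero after death. The numbers $x,y$, and whether a living patient enters the round, may depend on the earlier history of $N^A$.
\end{definition}

\begin{lemma}\label{round}
In a round we have $x\le\tl^A\le y$ on the middle interval, and $\tl^A=0$ on the other two. The round multiplies $R$ by
\begin{equation}\label{W}
W=\frac{\ell_0+\ell_1}{2\ell_H},\qquad \ell_0=x^Ue^{-x\delta},\quad \ell_1=y^Ue^{-y\delta}.
\end{equation}
Weighting the conditional law of $(H,U)$ given the past by $W$ yields a probability law under which $H$ is a fair coin independent of $U$.
\end{lemma}

\begin{proof}
Measure time from the start of the middle interval. Let $U_t$ be the number of jumps so far, and put $\ell_0(t)=x^{U_t}e^{-xt}$ and $\ell_1(t)=y^{U_t}e^{-yt}$. Bayes' formula gives
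\[
\tl^A_t=\frac{x\ell_0(t-)+y\ell_1(t-)}{\ell_0(t-)+\ell_1(t-)}\in[x,y].
\]
The process $(\ell_0(t)+\ell_1(t))/2$ starts at one, is multiplied by $\tl^A$ at each jump, and has logarithmic derivative $-\tl^A$ between jumps. The same is true of $\ell_H(t)$ with $\lambda^A$ in place of $\tl^A$. This proves \eqref{W}.

The event $\{H=h,U=n\}$ has conditional probability $\ell_h\delta^n/(2\,n!)$. After weighting, this becomes $(\ell_0+\ell_1)\delta^n/(4\,n!)$, which does not depend on $h$ and sums to one.
\end{proof}

In particular, if $w$ is non-decreasing and $y-x\le w(x)$, then $|\tl^A-\lambda^A|\le w(\lambda^A)$ throughout the round.

\section{Existence of randomized trial measures}

By a \emph{width} we mean a non-decreasing function $w:[0,\infty)\to[0,\infty)$ that vanishes at $0$ and nowhere else. We ask for which widths the condition
\begin{equation}\label{band}
|\tl^i_t-\lambda^i_t|\le w(\lambda^i_t),\qquad i=A,C,
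\end{equation}
guarantees that the stabilized trial measure exists. Put $v(s)=\min\{w(s),s\}$ and
\[
\psi(x)=\sup_{s\ge1}\frac{v(s)^2}{s}\min\Big\{1,\frac xs\Big\},\qquad x\ge1 .
\]
Directly from this definition, $\psi$ is non-decreasing, $\psi(x)/x$ is non-increasing, and
\[
0<v(x)^2/x\le\psi(x)\le x.
\]
We call $w$ \emph{regular} if $w(x)/\sqrt x$ is non-decreasing and $w(x)/x$ is non-increasing on $[1,\infty)$.

\begin{theorem}\label{exist}
For every width $w$, the following are equivalent.
\begin{enumerate}
\item[(1)] In every model that satisfies \eqref{band}, $R$ is a martingale, so that $R_T\dd P$ is a stabilized trial measure.
\item[(2)] $\displaystyle\int_1^\infty\frac{\mathrm dx}{x\psi(x)}=\infty$.
\end{enumerate}
If $w$ is regular, then \textup{(2)} is equivalent to $\int_1^\infty w(x)^{-2}\dd x=\infty$.
\end{theorem}

\begin{proof}
If $w$ is regular, then so is $v$, and the supremum defining $\psi(x)$ is attained at $s=x$. Then $1/(x\psi(x))=\max\{w(x)^{-2},x^{-2}\}$, which gives the last assertion.

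\medskip\noindent\emph{(2) implies (1).}
Since $\psi(x)/x$ is non-increasing and the integral diverges, $\psi(x)/x\to0$. Choose $x_0\ge1$ with $\psi(x)\le x/4$ for $x\ge x_0$. For such $x$ we have $v(x)\le x/2$, and hence
\begin{equation}\label{large}
w(x)=v(x)\le x/2,\qquad w(x)^2\le x\psi(x).
\end{equation}
We change the large intensities first. Let $\nu^i=\tl^i$ where $\lambda^i>x_0$ and $\nu^i=\lambda^i$ elsewhere. Put $Z=Z(\nu)$ and $z^i=\nu^i/\lambda^i\in[1/2,3/2]$. Define
\[
F(r)=\int_1^{\max\{r,1\}}\frac{r-s}{s\psi(s)}\dd s,\qquad r\ge0 .
\]
This function is non-negative and convex, with a Lipschitz derivative. By (2), $F(r)/r\to\infty$.

Let $r>0$, $x>x_0$ and $|y-x|\le w(x)$. Put $z=y/x$ and $\bar r=\max\{1,r/2\}$. By \eqref{large}, $z\ge1/2$ and $x(z-1)^2\le\psi(x)$. Since $F''\le1/(\bar r\psi(\bar r))$ almost everywhere on $[r/2,\infty)$, Taylor's formula gives
\begin{equation}\label{key}
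x\big\{F(rz)-F(r)-F'(r)r(z-1)\big\}
\le\frac{r^2\psi(x)}{2\bar r\psi(\bar r)}
\le2\bar r\,\frac{\psi(x)}{\psi(\bar r)}
\le2\max\{\bar r,x\}\le r+2x .
\end{equation}
The third inequality uses the monotonicity of $\psi$ when $x\le\bar r$, and that of $\psi(x)/x$ when $x>\bar r$.

The change of variables formula for processes of finite variation yields
\begin{align*}
F(Z_t)={}&\sum_i\int_0^t\big\{F(Z_{s-}z^i_s)-F(Z_{s-})\big\}\dd M^i_s\\
&+\sum_i\int_0^t\lambda^i_s\big\{F(Z_{s-}z^i_s)-F(Z_{s-})-F'(Z_{s-})Z_{s-}(z^i_s-1)\big\}\dd s .
\end{align*}
The first sum is a local martingale by (F1). In the second, the integrand vanishes where $\lambda^i\le x_0$ and is at most $Z_{s-}+2\lambda^i_s$ elsewhere, by \eqref{key}. Let $\sigma_n$ localize both $Z$ and the first sum. Since $EZ_s\le1$,
\[
EF(Z_{\sigma_n})\le2T+2EN^A_T+2EN^C_T<\infty .
\]
By the criterion of de la Vall\'ee-Poussin, the $Z_{\sigma_n}$ are uniformly integrable, so $EZ_T=1$.

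Under $\mathrm dP'=Z_T\dd P$, the process $N^i$ has intensity $\nu^i$. The quotient $Y=R/Z$ is the product \eqref{Z} for the change of intensities from $\nu$ to $\tl$. Where $\nu^i=0$ we have $\lambda^i=0$, and so $\tl^i=0$. By (F2), $Y$ is a $P'$-supermartingale that solves the corresponding equation \eqref{sde}. Since $|\tl^i-\nu^i|\le w(x_0)$,
\[
E_{P'}\int_0^TY_{s-}|\tl^i_s-\nu^i_s|\dd s\le w(x_0)T .
\]
By (F1), $Y$ is a $P'$-martingale. Thus $ER_T=E_{P'}Y_T=1$, and Lemma~\ref{basic} applies.

\medskip\noindent\emph{(1) implies (2).}
Suppose that the integral converges. As $\psi$ is non-decreasing, $\sum_k1/\psi(2^k)<\infty$. For each $k\ge1$, choose $x_k\ge1$ with
\[
\frac{v(x_k)^2}{x_k}\min\Big\{1,\frac{2^k}{x_k}\Big\}\ge\frac{\psi(2^k)}2 ,
\]
and put $y_k=x_k+v(x_k)\le2x_k$ and $\delta_k=2^{15}x_k/v(x_k)^2$. Then
\begin{equation}\label{sizes}
\delta_k\le\frac{2^{16}}{\psi(2^k)},\qquad y_k\delta_k\le\frac{2^{17+k}}{\psi(1)} .
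\end{equation}
Choose $k_0$ with $\sum_{k>k_0}\delta_k<T/2$. We place infinitely many rounds one after another in $[0,T]$, where round $j\ge1$ has the parameters $(x_k,y_k,\delta_k)$ with $k=k_0+j$. By Lemma~\ref{round}, \eqref{band} will hold.

In round $j$, guess that $H=1$ if $U>\delta_k(x_k+y_k)/2$, and that $H=0$ otherwise. Let $\xi_j$ be the indicator of a wrong guess. By Chebyshev's inequality, the conditional probability of $\xi_j=1$ given the past is at most
\[
\frac{y_k\delta_k}{(\delta_kv(x_k)/2)^2}\le2^{-12}.
\]
The patient passes round $j$ if $\xi_1+\dots+\xi_j\ge j/4$. Let $\Omega_j$ be the event of passing the first $j$ rounds. Summing over the possible values of $(\xi_1,\dots,\xi_j)$, we get
\[
P(\Omega_j)\le2^j(2^{-12})^{j/4}=4^{-j}.
\]
Together with \eqref{sizes}, this shows that $EN^A_T$ and $EN^L_T$ are finite. We have therefore defined a model.

Let $t_j$ be the end of round $j$. By the last part of Lemma~\ref{round}, each guess is wrong with conditional probability exactly $1/2$ after weighting. Hence $E[R_{t_j}\ind_{\Omega_j}]$ is the probability that independent fair coins $\xi'_1,\xi'_2,\dots$ satisfy $\xi'_1+\dots+\xi'_l\ge l/4$ for all $l\le j$. This probability is bounded below by some $\gamma>0$ that does not depend on $j$. Indeed, $\inf_l(\xi'_1+\dots+\xi'_l-l/4)$ is almost surely finite by the strong law of large numbers, and an initial run of ones of any given length has positive probability.

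If $R$ were a martingale, we would have $E[R_T\ind_{\Omega_j}]\ge\gamma$ for all $j$. This is impossible, since $R_T$ is integrable and $P(\Omega_j)\to0$.
\end{proof}

\begin{remark}
Theorem~\ref{exist} asks for no rate of decay of $w$ at zero. At infinity, the width $\sqrt{x\log x\log\log x}$ is allowed, while $\sqrt{x(\log x)^{1+\eta}}$ is not allowed for any $\eta>0$. Up to the order $\sqrt{x\log x}$, Jensen's inequality and \eqref{mean} give exponential moments of $\int\psi(1+\lambda^i)\dd t$ over short intervals, so the large intensities could also be handled by the method of \cite{SH}. Beyond that order, \eqref{mean} gives no such moments.
\end{remark}

\section{Square-integrable weights}

We now return to the full conclusion of R{\o}ysland's theorem. Condition \eqref{old} forces $\tl/\lambda$ to be close to one whenever the intensity is high. But a high intensity soon produces a jump, so a fixed relative discrepancy can be tolerated if it lasts only until that jump. The next theorem makes this precise. Theorem~2 of \cite{R11} is the case in which all the $\eps^i_n$ vanish.

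\begin{theorem}\label{square}
Let $\theta_i\ge0$ and $\eps^i_n\in[0,1)$, $n\ge0$, with $\sum_n\eps^i_n<\infty$. Suppose that, for $i=A,C$,
\begin{equation}\label{new}
(\tl^i_t-\lambda^i_t)^2\le\theta_i\lambda^i_t+\eps^i_n(\tl^i_t)^2\qquad\text{when }N^i_{t-}=n .
\end{equation}
Then $R$ is a square-integrable martingale, with
\begin{equation}\label{bound}
ER_T^2\le e^{(\theta_A+\theta_C)T}\prod_i\prod_{n\ge0}\frac1{1-\eps^i_n}.
\end{equation}
Moreover, $\mathrm d\tilde P=R_T\dd P$ is a stabilized trial measure, and $L$ and $D$ minus their $P$-compensators are $\tilde P$-martingales.
\end{theorem}

\begin{proof}
Since $\eps^i_n<1$, condition \eqref{new} gives $\tl^i=0$ wherever $\lambda^i=0$. Put $\nu^i=0$ there, and elsewhere put
\[
\nu^i_t=(1-\eps^i_n)\frac{(\tl^i_t)^2}{\lambda^i_t}\qquad\text{when }N^i_{t-}=n .
\]
Then \eqref{new} says that $\nu^i+\lambda^i-2\tl^i\le\theta_i$. In particular, $\nu^i$ has a finite integral. From \eqref{Z},
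\[
R_t^2=Z_t(\nu)\prod_i\bigg\{\prod_{n<N^i_t}\frac1{1-\eps^i_n}\,\exp\int_0^t(\nu^i_s+\lambda^i_s-2\tl^i_s)\dd s\bigg\}\le KZ_t(\nu),
\]
where $K$ is the right-hand side of \eqref{bound}. By (F2), $ER_\sigma^2\le K$ for every stopping time $\sigma\le T$. The local martingale $R$ is therefore a martingale satisfying \eqref{bound}, and Lemma~\ref{basic} gives the rest.
\end{proof}

\begin{remark}\label{single}
Suppose that $N^A$ and $N^C$ jump at most once, as when $T_A$ is the time at which treatment is started. Only $n=0$ then matters, and \eqref{new} holds for some constants if and only if \eqref{cone} does. Indeed, \eqref{new} gives $|\tl-\lambda|\le\sqrt{\theta\lambda}+\sqrt{\eps_0}\,\tl$, which implies \eqref{cone} with $a=1/(1+\sqrt{\eps_0})$ and $b=1/(1-\sqrt{\eps_0})$. Conversely, \eqref{cone} gives $|\tl-\lambda|\le\eta\tl+2\kappa\sqrt\lambda$ with $\eta=\max\{1/a-1,\,1-1/b\}<1$. By convexity, $(\tl-\lambda)^2\le\eta\tl^2+4\kappa^2\lambda/(1-\eta)$.
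\end{remark}

\begin{remark}
In the same situation, suppose that the hazards of two patients with the same marginal history never differ by more than a factor $\rho<2$. Then $|\tl^i-\lambda^i|\le(\rho-1)\tl^i$, so $ER_T^2\le\{\rho(2-\rho)\}^{-2}$, whatever the baseline hazards and the length of follow-up.

The number $2$ is critical, even without censoring. Let $H$ be a fair coin generated by $N^L$ before $T/2$, and let $\lambda^A_t=(1+H)/(T-t)$ for $T/2<t\le T_A$. On the time scale $u=\log\{T/(2T-2t)\}$, the treatment time has the conditional density $f_H(u)=(1+H)e^{-(1+H)u}$. The weight $R_T$ equals $(f_0+f_1)/(2f_H)$ evaluated at that time, so $ER_T^2\ge\frac18\int_0^\infty f_0^2/f_1\dd u=\infty$.
\end{remark}

We next show that \eqref{new} cannot be relaxed. The pair $(\lambda^i_t,\tl^i_t)$ always lies in
\[
\mathbb D=\{(x,y):x\ge0,\ y>0\}\cup\{(0,0)\},
\]
and R{\o}ysland's condition confines it to a set $B_\vartheta=\{(x,y)\in\mathbb D:(y-x)^2\le\vartheta x\}$. We allow arbitrary enlargements of this set, which may depend on the number of earlier jumps.

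\begin{theorem}\label{converse}
Let $\vartheta>0$, and let $\Gamma_0,\Gamma_1,\dots$ be Borel sets with $B_\vartheta\subset\Gamma_n\subset\mathbb D$. The following are equivalent.
\begin{enumerate}
\item[(1)] The process $R$ is a square-integrable martingale in every model in which, for $i=A,C$, we have $(\lambda^i_t,\tl^i_t)\in\Gamma_n$ when $N^i_{t-}=n$.
\item[(2)] There are $\theta\ge0$ and $\eps_n\in[0,1)$ with $\sum_n\eps_n<\infty$ such that $(y-x)^2\le\theta x+\eps_ny^2$ for all $n$ and all $(x,y)\in\Gamma_n$.
\end{enumerate}
The equivalence also holds if \textup{(1)} is restricted to models in which $N^A$ and $N^C$ jump at most once and \textup{(2)} is restricted to $n=0$.
\end{theorem}

\begin{proof}
Theorem~\ref{square} shows that (2) implies (1). Assume (1).

A \emph{schedule} $S$ of length $k\ge1$ is a list of pairs $(x_n,y_n)\in\Gamma_n$ with $y_n>0$, for $0\le n<k$. Put $x_k=y_k=0$. Let $n(t)$ be a pure birth process with rates $x_n$, started at $0$, and define
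\[
r_t=\prod_{n<n(t)}\frac{y_n}{x_n}\,\exp\int_0^t(x_{n(s)}-y_{n(s)})\dd s,\qquad V_S(t)=Er_t^2 .
\]
In a schedule, $y_n$ need not be a conditional expectation of $x_n$. We first show that schedules can nevertheless be built into a model.

\medskip\noindent\emph{Step 1: embedding a sequence of schedules.}
Let $S_1,S_2,\dots$ be schedules, of lengths $k_1,k_2,\dots$. Divide $(T/4,T/2)$ into intervals $J_m$ of lengths $2^{-m}T/4$, $m\ge1$. Take numbers
\[
0<b_m\le\min\{\vartheta/4,\ T^{-1}\log(4/3),\ 1/k_m\},\qquad a_m=b_m^2/\vartheta\le b_m .
\]
We will make each $b_m$ smaller below.

Define a law $P_0$ for $(N^A,N^C)$ as follows. The process $N^A$ jumps at most once, with hazard $a_m$ on $J_m$ and hazard zero outside these intervals. The process $N^C$ is silent up to $T_A$. If $T_A\in J_m$, it then runs as the birth process with the rates $x_n$ of $S_m$. Define $\bar P$ in the same way, with $b_m$ and $y_n$ in place of $a_m$ and $x_n$. Let $\mu^i$ and $\bar\mu^i$ be the intensities under $P_0$ and $\bar P$. Comparing the densities of the jump times shows that $P_0\ll\bar P$ with density process $2\pi_t$, where
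\[
\pi_t=\frac12\prod_i\bigg\{\prod_{s\le t}\Big(\frac{\mu^i_s}{\bar\mu^i_s}\Big)^{\Delta N^i_s}\exp\int_0^t(\bar\mu^i_s-\mu^i_s)\dd s\bigg\}.
\]
Before $T_A$, the process $\pi$ is deterministic and at most $2/3$. A treatment in $J_m$ multiplies it by $b_m/\vartheta$. From then on, $\pi_t\le K_mb_m$, where
\[
K_m=\vartheta^{-1}e^{T\max_ny_n}\prod_{n<k_m}\max\{1,x_n/y_n\}
\]
is determined by $S_m$. We require $K_mb_m\le2/3$. Then $P_1=2\bar P-P_0$ is a probability measure, with density process $2(1-\pi_t)$ relative to $\bar P$. Equation \eqref{sde} for $2\pi$ and (F2) show that its intensities are
\[
\hat\mu^i_t=\bar\mu^i_t+\frac{\pi_{t-}}{1-\pi_{t-}}(\bar\mu^i_t-\mu^i_t).
\]

On $J_m$ and up to $T_A$, we have $b_m\le\hat\mu^A\le3b_m$. Therefore
\[
(\hat\mu^A-b_m)^2\le4b_m^2\le\vartheta\hat\mu^A,\qquad (a_m-b_m)^2\le b_m^2=\vartheta a_m ,
\]
so both $(\hat\mu^A,\bar\mu^A)$ and $(\mu^A,\bar\mu^A)$ stay in $B_\vartheta$. After a treatment in $J_m$, the difference $\hat\mu^C-\bar\mu^C$ tends to zero uniformly as $b_m\to0$. The finitely many points $(y_n,y_n)$, $n<k_m$, are interior points of $B_\vartheta$. We can thus take $b_m$ so small that $(\hat\mu^C,\bar\mu^C)$ stays in $B_\vartheta$.

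Now let $N^L$ generate a fair coin $H$ before $T/4$, and let $N^D=0$. Given the path of $N^L$, let $(N^A,N^C)$ have the law $P_H$. The intensity $\lambda^i$ equals $\mu^i$ if $H=0$ and $\hat\mu^i$ if $H=1$. In particular, $\lambda^A$ does not depend on $N^C$. The marginal law of $(N^A,N^C)$ is $\bar P$, and $\bar\mu^A$ depends on $N^A$ alone, so $\tl^i=\bar\mu^i$. Also, $EN^C_T\le\sum_m|J_m|b_mk_m<\infty$. This is therefore a model of the kind described in (1).

On $\{H=0\}$ we have $R=1/(2\pi)$. Let $a(t)$ and $b(t)$ be the two hazard functions of $T_A$. Conditioning on $T_A$ gives
\begin{equation}\label{embed}
ER_T^2\ge\frac12\sum_m\int_{J_m}\frac{b_m^2}{a_m}\,e^{\int_0^t(a(s)-2b(s))\dd s}\,V_{S_m}(T-t)\dd t
\ge\frac\vartheta4\sum_m\int_{J_m}V_{S_m}(T-t)\dd t .
\end{equation}

\medskip\noindent\emph{Step 2: a uniform bound for schedules.}
No $\Gamma_n$ contains a point $(0,y)$ with $y>0$. Otherwise, let every $S_m$ consist of $n$ pairs $(1,1)$ followed by $(0,y)$. In the resulting model, $\lambda^C=0<\tl^C$ on a time interval with positive probability. With $\nu^i=\tl^i\ind\{\lambda^i>0\}$ we have
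\[
R_T=Z_T(\nu)\exp\Big(-\sum_i\int_0^T\tl^i_s\ind\{\lambda^i_s=0\}\dd s\Big).
\]
Hence $ER_T<EZ_T(\nu)\le1$, contrary to (1).

So $x_n>0$ for $n<k$ in every schedule. The process $r$ is then a local martingale that is bounded on bounded time intervals, and $V_S$ is non-decreasing. It follows that
\[
K:=2\sup_SV_S(T/2)<\infty ,
\]
for otherwise we could choose $V_{S_m}(T/2)\ge2^m$, and \eqref{embed} would contradict (1).

\medskip\noindent\emph{Step 3: the shape of the sets.}
Put $h=T/4$ and fix a schedule $S$ of length $k$. For $0\le j\le k$, let $V_{S,j}(h)$ be the second moment of $r_h$ when the birth process starts in state $j$ and $r_0=1$. Replace the first $j$ pairs of $S$ by $(u,u)\in B_\vartheta$, with $u$ so large that state $j$ is reached by time $h$ with probability at least $1/2$. For the new schedule, $r=1$ until state $j$ is reached. By the strong Markov property and the monotonicity of second moments, its value at $T/2$ is at least $V_{S,j}(h)/2$. Hence $V_{S,j}(h)\le K$ for all $j$, and the Markov property gives $V_S(lh)\le K^l$ for all integers $l\ge1$.

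Define $\theta>0$ by $e^{\theta h}=2K$. Let $\tau$ be the time at which state $k$ is reached. Since $r$ is constant after $\tau$,
\[
E[r_\tau^2e^{-\theta\tau}]\le\sum_{l\ge1}e^{-\theta(l-1)h}V_S(lh)\le2K .
\]
The holding times are independent and exponential, so the left-hand side equals $\prod_{n<k}g(x_n,y_n)$, where
\[
g(x,y)=\frac{y^2}x\int_0^\infty e^{-(\theta+2y-x)t}\dd t\in(0,\infty].
\]
Let $g_n$ be the supremum of $g$ over $\Gamma_n\setminus\{(0,0)\}$. As $g(u,u)\to1$ when $u\to\infty$, we have $g_n\ge1$. The pairs of a schedule can be chosen separately, so $\prod_ng_n\le2K$. The numbers $\eps_n=1-1/g_n$ therefore lie in $[0,1)$ and are summable. Finally, $g(x,y)\le g_n$ says that $(1-\eps_n)y^2\le x(\theta+2y-x)$, which is the inequality in (2).

For the last assertion of the theorem, use only schedules of length one. The models of Step~1 then have at most one jump of $N^A$ and one of $N^C$.
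\end{proof}

\section{Moments of the weights}

If all the $\Gamma_n$ in Theorem~\ref{converse} are equal, then (2) reduces to \eqref{old}, since $\eps_n\to0$. A condition that ignores the number of jumps can therefore gain an unbounded factor at high intensities only if it gives up something elsewhere. We now compute this trade-off on the logarithmic scale. Fix $q>1$ and $\theta>0$, and for $c\ge0$ consider the width
\[
w_c(x)=\begin{cases}\theta x^{1-1/q},&0\le x\le1,\\[2pt] \sqrt{x(\theta^2+c\log x)},&x>1.\end{cases}
\]
Condition \eqref{old} is the case $q=2$, $c=0$.

\begin{theorem}\label{moments}
Let $c_A,c_C\ge0$, and let $p\in(1,q]$ be the unique solution of
\begin{equation}\label{p}
\int_p^q\frac{2\dd u}{u^2(u-1)}=(c_A+c_C)T .
\end{equation}
If $|\tl^i_t-\lambda^i_t|\le w_{c_i}(\lambda^i_t)$ for $i=A,C$, then $R$ is a martingale and $ER_T^p<\infty$. If $c_C=0$, then for every $p'>p$ there is a model that satisfies this hypothesis and has $ER_T^{p'}=\infty$.
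\end{theorem}

\begin{proof}
Put $c=c_A+c_C$ and $\beta(u)=u(u-1)/2$. Let $u(t)$ solve
\[
u'=-cu\beta(u),\qquad u(0)=q .
\]
This function is non-increasing, and $u(T)=p$ by \eqref{p}.

\medskip\noindent\emph{The moment bound.}
Define $\Phi_u(x,y)=x\{(y/x)^u-1-u(y/x-1)\}$, with $\Phi_u(0,0)=0$. We claim that there is a constant $K$ such that
\begin{equation}\label{Phi}
\Phi_u(x,y)\le K+c_i\beta(u)\log(1+x)\qquad\text{if }1\le u\le q\text{ and }|y-x|\le w_{c_i}(x).
\end{equation}
Write $\eta=w_{c_i}(x)/x$, and choose $x_0\ge1$ such that $\eta\le1/2$ for $x\ge x_0$. For $0<x\le x_0$ we have $\Phi_u\le x(1+\eta)^q+qx$. This is bounded, because $x\eta^q=\theta^q$ for $x\le1$. For $x>x_0$, Taylor's formula gives
\[
\Phi_u\le\beta(u)(1+K'\eta)(\theta^2+c_i\log x),
\]
where $K'$ depends only on $q$. Since $\eta\log x$ is bounded for $x>x_0$, the claim follows.

Let $X_t=R_t^{u(t)}$. The change of variables formula gives
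\[
\mathrm dX_t=\sum_iX_{t-}\big\{(\tl^i_t/\lambda^i_t)^{u(t)}-1\big\}\dd M^i_t
+X_t\Big\{\sum_i\Phi_{u(t)}(\lambda^i_t,\tl^i_t)-c\beta(u(t))\log X_t\Big\}\dd t .
\]
The first sum defines a local martingale by (F1), since $\lambda(\tl/\lambda)^u=\Phi_u(\lambda,\tl)+\lambda+u(\tl-\lambda)$ has a finite integral. By \eqref{Phi} and the inequality $X\log(a/X)\le a$, the coefficient of $\mathrm dt$ is at most
\[
2KX_t+\beta(u(t))\sum_ic_iX_t\log\frac{1+\lambda^i_t}{X_t}\le2KX_t+\beta(q)\sum_ic_i(1+\lambda^i_t).
\]
We apply this to $e^{-2Kt}X_t$ and stop along a sequence $\sigma_n$ that localizes both its martingale part and $R$. This yields
\[
EX_{\sigma_n}\le e^{2KT}\Big(1+\beta(q)\sum_ic_i(T+EN^i_T)\Big).
\]
As $R^p\le1+X$, the $R_{\sigma_n}$ are bounded in $L^p$. Hence $R$ is a martingale, and $ER_T^p<\infty$ by Fatou's lemma.

\medskip\noindent\emph{Sharpness.}
Let $c_C=0$ and $p'>p$. Choose $0<T'<T$ with $u(T')<p'$. The solution of the linear system
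\[
I'=\tfrac12cu^2I,\qquad G'=c(u-\tfrac12)I,\qquad I(0)=1,\quad G(0)=1/q,
\]
satisfies $G=I/u$, as one sees by differentiating $I/u$. For an integer $n$, put $\delta=T'/n$ and $u_k=u(k\delta)$, and consider the Euler scheme
\[
I_{k+1}=I_k+\tfrac12c\delta u_k^2I_k,\qquad G_{k+1}=G_k+c\delta(u_k-\tfrac12)I_k,\qquad I_0=1,\quad G_0=1/q .
\]
Then $I_n/G_n\to u(T')$ as $n\to\infty$, so we can fix $n$ with $p'G_n>I_n$. If $c=0$, we take $n=0$ instead, which has the same property.

The model starts with a short interval on which $\lambda^A=1$ until the first jump. Here $R=1$. Divide this interval into pieces with lengths proportional to $m^{-2}$, $m\ge1$. We say that a patient has \emph{index} $m$ if the jump falls in piece $m$. This has a probability $\gamma_m$ that is at least a constant times $m^{-2}$. Nothing more happens to a patient without a jump.

A patient with index $m$ goes through rounds $0,1,\dots,n$, as long as he or she is alive. Each round has $y=x+w_c(x)$. Let $\alpha_k$ be the conditional probability, given the index, of passing rounds $0,\dots,k$.
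\begin{itemize}
\item Round $0$ has $x=e^{-m}$ and a short middle interval of fixed length $\delta_0$. The patient passes if $H=0$ and $U\ge1$.
\item Round $k+1$, for $0\le k<n$, has $x=1/\alpha_k$ and a middle interval of length $\delta$. The patient passes if $H=0$ and $U\ge\delta(x+u_kw_c(x))$.
\end{itemize}
All this fits into $[0,T]$, because $T'<T$. Given the index, the expected number of treatments is at most $(1+\theta)\delta_0$ in round $0$, and at most $\alpha_ky\delta=(1+w_c(x)/x)\delta$ in round $k+1$. These bounds are uniform in $m$, so \eqref{mean} holds. The hypothesis of the theorem holds by Lemma~\ref{round}.

We show by induction on $k$ that, as $m\to\infty$,
\begin{equation}\label{ind}
\log\alpha_k=-mI_k+o(m),\qquad \log R\ge mG_k+o(m)\ \text{ after passing round }k,
\end{equation}
with deterministic error terms. For $k=0$ we have $\alpha_0=(1-e^{-x\delta_0})/2$ with $x=e^{-m}$. By \eqref{W}, a patient who passes has
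\[
W\ge\frac{\ell_1}{2\ell_0}\ge\frac y{2x}e^{-\theta\delta_0}\ge\frac\theta2e^{m/q-\theta\delta_0}.
\]
This gives \eqref{ind} for $k=0$.

Assume \eqref{ind} for some $k<n$, and put $\eta=w_c(x)/x$ in round $k+1$. Then
\[
x\eta^2=\theta^2+c\log x=cmI_k+o(m)\to\infty,\qquad \eta\to0,\qquad x\eta^3\to0 .
\]
By Chernoff's bound and Stirling's formula, a Poisson variable with mean $\mu$ is at least $\mu+z\sqrt\mu$ with probability $\exp\{-(1+o(1))z^2/2\}$, whenever $z\to\infty$ and $z=o(\sqrt\mu)$. We use this with $\mu=\delta x$ and $z=u_k\eta\sqrt{\delta x}$, and obtain
\[
\log\alpha_{k+1}=\log\alpha_k-\tfrac12\delta u_k^2\,cmI_k+o(m)=-mI_{k+1}+o(m).
\]
For a patient who passes, \eqref{W} gives
\[
\log(2W)\ge U\log(1+\eta)-\delta x\eta
\ge\delta x\{(1+u_k\eta)\log(1+\eta)-\eta\}
=\delta(u_k-\tfrac12)\,cmI_k+o(m).
\]
This proves \eqref{ind} for $k+1$. Since $R$ is constant after round $n$ and $p'G_n>I_n$,
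\[
ER_T^{p'}\ge\sum_m\gamma_m\exp\{m(p'G_n-I_n)+o(m)\}=\infty .\qedhere
\]
\end{proof}

\begin{remark}
We have $\int_2^\infty2u^{-2}(u-1)^{-1}\dd u=2\log2-1$. If $(c_A+c_C)T$ is smaller than this number and $q$ is large, then $p\ge2$, and Lemma~\ref{basic} gives the whole conclusion of R{\o}ysland's theorem. For example, it is enough that $|\tl^i-\lambda^i|\le\theta\lambda^i$ where $\lambda^i\le1$ and $(\tl^i-\lambda^i)^2\le\lambda^i(\theta^2+c_i\log\lambda^i)$ elsewhere. If $c_AT\ge2\log2-1$, then no choice of $q$ and $\theta$ in Theorem~\ref{moments} guarantees a finite variance.
\end{remark}

\section{Concluding remarks}

Existence of the randomized trial measure and finite variance of the weights have different thresholds. Existence is decided by an integral test at high intensities. Finite variance also restricts the low intensities, and it allows a relative discrepancy between $\lambda$ and $\tl$ whose squares are summable over the jumps. For a single treatment initiation and a single censoring time, \eqref{cone} is the condition to check. It covers proportional hazards models with hazard ratios below two, however large the baseline hazard.

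The necessity statements concern conditions, in the sense that each excluded condition admits a model in which the conclusion fails. A particular model may violate our conditions and still have well-behaved weights. The counterexamples in Theorems~\ref{exist} and~\ref{moments} use repeated treatments, which the framework of \cite{R11} permits. Theorem~\ref{converse} imposes the same sets on treatment and censoring, and we have not classified the conditions that apply to a single treatment without censoring. The exponent in Theorem~\ref{moments} is shown to be optimal only when $c_C=0$.

All the results are about the true weights. Their estimation is studied in \cite{RSR19} under a boundedness assumption, and it would be useful to know whether \eqref{new} can take its place. As always, a causal reading of the weighted analysis also requires that there are no unmeasured confounders.

\begin{thebibliography}{99}

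\bibitem{B} Br\'emaud, P. (1981). \emph{Point Processes and Queues: Martingale Dynamics}. New York: Springer.

\bibitem{G} Gross, L. (1975). Logarithmic Sobolev inequalities. \emph{Amer. J. Math.} \textbf{97} 1061--1083.

\bibitem{J} Jacod, J. (1975). Multivariate point processes: predictable projection, Radon--Nikodym derivatives, representation of martingales. \emph{Z. Wahrsch. Verw. Gebiete} \textbf{31} 235--253.

\bibitem{KLS} Kabanov, Yu., Liptser, R. and Shiryaev, A. (1976). Criteria of absolute continuity of measures corresponding to multivariate point processes. In \emph{Proceedings of the Third Japan--USSR Symposium on Probability Theory}. Lecture Notes in Math. \textbf{550} 232--252. Berlin: Springer.

\bibitem{KS} Kallsen, J. and Shiryaev, A.N. (2002). The cumulant process and Esscher's change of measure. \emph{Finance Stoch.} \textbf{6} 397--428.

\bibitem{KL} Klebaner, F. and Liptser, R. (2014). When a stochastic exponential is a true martingale. Extension of the Bene\v s method. \emph{Theory Probab. Appl.} \textbf{58} 38--62.

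\bibitem{LR} Larsson, M. and Ruf, J. (2014). Convergence of local supermartingales and Novikov--Kazamaki type conditions for processes with jumps. arXiv:1411.6229.

\bibitem{LM} L\'epingle, D. and M\'emin, J. (1978). Sur l'int\'egrabilit\'e uniforme des martingales exponentielles. \emph{Z. Wahrsch. Verw. Gebiete} \textbf{42} 175--203.

\bibitem{RHB} Robins, J.M., Hern\'an, M.A. and Brumback, B. (2000). Marginal structural models and causal inference in epidemiology. \emph{Epidemiology} \textbf{11} 550--560.

\bibitem{R11} R{\o}ysland, K. (2011). A martingale approach to continuous-time marginal structural models. \emph{Bernoulli} \textbf{17} 895--915.

\bibitem{RRND} R{\o}ysland, K., Ryalen, P.C., Nyg{\aa}rd, M. and Didelez, V. (2022). Graphical criteria for the identification of marginal causal effects in continuous-time survival and event-history analyses. arXiv:2202.02311.

\bibitem{RSR19} Ryalen, P.C., Stensrud, M.J. and R{\o}ysland, K. (2019). The additive hazard estimator is consistent for continuous-time marginal structural models. \emph{Lifetime Data Anal.} \textbf{25} 611--638.

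\bibitem{RSR26} Ryalen, P.C., Stensrud, M.J. and R{\o}ysland, K. (2026). On causal inference with marked point process data. arXiv:2604.12977.

\bibitem{SH} Sokol, A. and Hansen, N.R. (2015). Exponential martingales and changes of measure for counting processes. \emph{Stoch. Anal. Appl.} \textbf{33} 823--843.

\bibitem{YW} Yamada, T. and Watanabe, S. (1971). On the uniqueness of solutions of stochastic differential equations. \emph{J. Math. Kyoto Univ.} \textbf{11} 155--167.

\end{thebibliography}

\end{document}
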